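\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}

\title{Online Learning to Rank for a Hidden Population:\\ Top-$k$ Feedback Handles Exactly $2^k-1$ User Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online ranking of $m$ documents when only the top $k$ are judged and the loss depends on the whole relevance vector. Against an unrestricted adversary, standard measures such as NDCG can force linear regret. We show that the feedback needed is governed by the diversity of the users. Suppose that each relevance vector comes from one of $K$ unknown user types, chosen adversarially and never identified. If $K<2^k$, every bounded ranking loss admits regret $O(T^{2/3})$ against any finite class of rankers and populations, even when every query is new. If $K\ge 2^k$, regret is linear for NDCG and for every NDCG calibrated surrogate. The upper bound holds at the exact threshold, with a polynomial in $m$ whose degree does not depend on $k$, and with a factor $K^{O(\log\log K)}$. Its main ingredient is an interpolation theorem: each point of a $K$-element subset of the Boolean cube is isolated by a polynomial of degree at most $\log_2K$ and weight $K^{O(\log\log K)}$. The same theorem gives inclusion--exclusion formulas of size $v^{O(\log\log v)}$ for all set systems with $v$ Venn regions, improving a quasi-polynomial bound of Goaoc, Matou\v{s}ek, Pat\'ak, Safernov\'a and Tancer.
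\end{abstract}

\section{Introduction}

A user who is shown a long ranked list will judge only a few of its entries. \citet{ct15,ct16,ct17} modeled this as a repeated game in which the learner sees the relevance of the top $k$ documents and is scored on all $m$. They obtained $O(T^{2/3})$ regret for convex surrogates whose gradients are sums of terms involving at most $k$ relevance values each. ListNet and the structured prediction surrogates do not have this form. They also proved that, for $k=1$, regret is linear for NDCG, AP and AUC, and for every NDCG calibrated surrogate. \citet{zt23} later found the rates for three unnormalized measures at every $k$. These positive results all restrict the loss, and they exclude the measures most used in evaluation. General methods for partial monitoring \citep{cls06,ls20,bqjz26} cannot remove the obstruction, which is a lack of information.

We leave the loss unrestricted and ask what the \emph{users} must be like for $k$ judgments to suffice. A user type is a rule that assigns a relevance vector to each query. The learner faces $K$ unknown types and is never told which one is present. Populations of this kind are a standard model of ambiguous queries \citep{rkj08}.

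Our first contribution is an exact answer: $k$ judgments suffice for every loss precisely when $K<2^k$. Below this threshold we give an algorithm whose regret, for a fixed number of grades, is
\begin{equation}\label{eq:intro}
K^{O(\log\log K)}\;m^{2/3}\,\bigl(\ln|\Pi|+K\ln|\cU|\bigr)^{1/3}\;T^{2/3}.
\end{equation}
Here $\Pi$ is the class of competing rankers and $\cU$ is the class of possible types. The loss need not be convex, continuous or decomposable. At $K=2^k$ and $m\ge k+2$, regret is linear for NDCG and for all of its calibrated surrogates.

That a $K$-point distribution is determined by marginals of logarithmic order is known from work on population recovery \citep{drwy12,wy12}. Two further steps are needed for \eqref{eq:intro}. The reconstruction from marginals must have small coefficients, since these control the variance. The learner must also choose which $k$ documents to have judged, although the useful choices depend on the hidden population and change with the query. Trying all choices uniformly brings in a factor $\binom mk$.

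Our second contribution is an interpolation method that takes both steps. The partial identification method of \citet{wy12} reads $\log_2K$ coordinates at a time and has coefficients $K^{O(\log K)}$. We reduce this to $K^{O(\log\log K)}$ with the same number of coordinates, and we extend the construction to a support that is known only through a probability distribution. For population recovery under bit-flip noise, \citet{lz15} obtained $K^{O(\log\log K)}$ and \citet{dst16} a polynomial bound; \citet{psw17} treat unrestricted supports. Those estimators read a noisy or randomly erased copy of the entire vector, so they are unavailable under top-$k$ feedback. Our theorem also improves the bound of \citet{gmpst15} on the size of inclusion--exclusion formulas.

The results are theoretical. The constants are large, and we do not settle whether the dependence on $K$ can be made polynomial.

\section{Preliminaries}

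An instance $X$ is a list of $m$ documents for a query, and a relevance vector is an element $R\in\{0,\dots,n\}^m$. A score vector $s\in\mathbb R^m$ ranks the documents in decreasing order of score, with ties broken by index. If $\sigma_s(i)$ is the document at rank $i$, then
\[
\mathrm{NDCG}(s,R)=\frac1{Z(R)}\sum_{i=1}^m\bigl(2^{R_{\sigma_s(i)}}-1\bigr)D(i),\qquad D(i)=\frac1{\log_2(1+i)},
\]
where $Z(R)$ is the largest value of the sum over rankings. We set $\mathrm{NDCG}(s,0)=0$. The associated loss is $1-\mathrm{NDCG}$.

Writing each grade in binary identifies $R$ with a string in $\{0,1\}^M$, where $M=m\lceil\log_2(n+1)\rceil$. A \emph{subcube} $B$ is the set of strings with prescribed values in some coordinates. The number of these coordinates is its \emph{width}, and $\one_B$ is its indicator. If $B$ has width at most $k$, the learner can observe $\one_B(R)$ by placing at most $k$ suitable documents on top.

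Throughout,
\begin{equation}\label{eq:W}
L=\lfloor\log_2K\rfloor+2,\qquad W=M(4L)^{15L}.
\end{equation}
Thus $L\ge2$ and $2K<2^L$. The condition $K<2^k$ is equivalent to $k\ge L-1$, and $W=M\,K^{O(\log\log K)}$ for $K\ge3$.

Given a distribution $p$ on a finite set $\Theta$, a function $c:\Theta\to\mathbb R$ is \emph{centered} if $\sum_\theta p(\theta)c(\theta)=0$. We write $\|c\|=\max_\theta|c(\theta)|$.

\section{Problem Setting and Ranking Algorithm}

\textbf{The game:} The learner chooses from a set $\mathcal S$ of score vectors that can induce every ranking. The loss $\phi(s,R)\in[0,1]$ is any known function. An oblivious adversary fixes $(X_t,R_t)_{t\le T}$. In round $t$ the learner sees $X_t$, plays $s_t\in\mathcal S$, and observes the grades of its top $k$ documents. It does not observe its loss.

A \emph{ranker} $\pi\in\Pi$ maps instances to $\mathcal S$. A \emph{user type} $u\in\cU$ maps instances to relevance vectors. The learner knows a finite set $\Theta\subseteq\Pi\times\cU^K$ of at least two hypotheses. A hypothesis $\theta=(\pi_\theta,u_1,\dots,u_K)$ consists of a ranker and a population, in which repeated types are allowed. Define
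\[
\Sigma_\theta(X)=\{u_1(X),\dots,u_K(X)\},\qquad E_\theta=\#\{t:R_t\notin\Sigma_\theta(X_t)\},
\]
\[
\mathrm{Reg}_T(\theta)=\E\sum_{t=1}^T\phi(s_t,R_t)-\sum_{t=1}^T\phi(\pi_\theta(X_t),R_t).
\]
The goal is small regret against every $\theta$ with $E_\theta=0$. For $\Theta=\Pi\times\cU^K$, this means competing with the best ranker in $\Pi$ whenever some $K$ types account for the data.

\textbf{Relation between feedback and the number of types:} An unbiased estimator of a general loss cannot be built from $k$ judgments \citep[Lemma 1]{ct16}. We ask for less. For each hypothesis, we estimate an upper bound on its advantage over the learner, and this bound has to be valid only on the relevance vectors that the hypothesis allows. The bounds must average to zero over hypotheses. The following theorem is our main technical result.

\begin{theorem}\label{thm:est}
Let $p$ be a distribution on a finite set $\Theta$. Suppose that each $\theta$ carries a $K$-tuple of strings in $\{0,1\}^M$, and let $\Sigma_\theta$ be the set of these strings. Let $h:\Theta\times\{0,1\}^M\to[-1,1]$ be such that $h(\cdot,x)$ is centered for every $x$. Then there are finitely many subcubes $B_r$ of width at most $\lfloor\log_2K\rfloor+1$, and centered functions $c_r$ with $\sum_r\|c_r\|\le W$, such that
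\begin{equation}\label{eq:dom}
h(\theta,x)\le\sum_r c_r(\theta)\one_{B_r}(x)\qquad\text{for all }\theta\in\Theta\text{ and }x\in\Sigma_\theta .
\end{equation}
\end{theorem}

One list of subcubes serves all hypotheses, and $W$ does not depend on their number. Algorithm~\ref{alg} samples from this list. Its outer loop is exponential weights with forced exploration \citep{cls06}. Adapting the estimator to the current weights is in the spirit of \citet{ls20}.

\begin{algorithm}[ht]
\caption{Ranking for a Hidden Population}\label{alg}
Parameters: $\gamma\in(0,1]$ and $\eta>0$. Let $p_1$ be uniform on $\Theta$. For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $X_t$. Put $h_t(\theta,x)=\sum_{\theta'}p_t(\theta')\phi(\pi_{\theta'}(X_t),x)-\phi(\pi_\theta(X_t),x)$, and put $h_t=0$ on strings that encode no relevance vector.
\item Apply Theorem~\ref{thm:est} to $p_t$, $h_t$ and the tuples $(u_j(X_t))_{j\le K}$. Discard terms with $c_r=0$.
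\item Select index $r$ with probability $\gamma\|c_r\|/W$, and select no index with the remaining probability.
\item If $r$ is selected, place the documents that determine $B_r$ in the top $k$, observe their grades, and set
\[
\hat g_t(\theta)=\frac W\gamma\,\frac{c_r(\theta)}{\|c_r\|}\,\one_{B_r}(R_t).
\]
Otherwise draw $\theta\sim p_t$, play $\pi_\theta(X_t)$, and set $\hat g_t=0$.
\item Update $p_{t+1}(\theta)\propto p_t(\theta)\exp(\eta\hat g_t(\theta))$.
\end{enumerate}
\end{algorithm}

\textbf{An example:} The learner need not find out who the current user is. Suppose that the possible vectors are $0,e_1,\dots,e_{K-1}$, with $k<K-1$. No $k$ judgments can certify that $R=0$. However, $\one(R=0)=1-\sum_{i<K}R_i$ on this set, and one random judgment estimates the right side without bias. Next, add some dense vectors to the set. The identity fails on them, and correction terms are needed. Vectors at many different densities require corrections to the corrections. The next section controls their total size.

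\section{Estimators from Few Judgments}

\subsection{Narrowing a Subcube}

Fix a nonnegative measure $\kappa$ on $\{0,1\}^M$ of total mass $K$. Call a subcube $B$ \emph{light} if $\kappa(B)\le1/2$. The next lemma replaces a wide subcube by narrower ones, with an error that is confined to narrow light subcubes.

\begin{lemma}\label{lem:narrow}
Let $b\ge2$, and let $C$ be a subcube of width at most $w$. There are lists $\mathcal E,\mathcal L$ of subcubes of width at most $2bL$, and signs $\epsilon_B\in\{\pm1\}$, such that every member of $\mathcal L$ is light,
\[
|\mathcal E|+|\mathcal L|\le(w+1)^{\lceil L/\log_2b\rceil},\qquad\text{and}\qquad
\Bigl|\one_C-\sum_{B\in\mathcal E}\epsilon_B\one_B\Bigr|\le\sum_{B\in\mathcal L}\one_B\quad\text{on }\{0,1\}^M .
\]
\end{lemma}

A single application with $w\approx K$ and $b=2$ costs $K^{O(\log K)}$ terms. With $b\approx\sqrt w$ the cost is only $K^{O(1)}$. We therefore take square roots repeatedly, which needs about $\log\log K$ stages. Put
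\[
J=\lceil\log_2L\rceil,\qquad b_j=2^{2^j},\qquad w_j=2Lb_j,\qquad N_j=(w_{j+1}+1)^{\lceil L/2^j\rceil}.
\]
\emph{Stage $j$} applies Lemma~\ref{lem:narrow} with $b=b_j$. It turns a subcube of width at most $w_{j+1}$ into at most $N_j$ subcubes of width at most $w_j$.

\begin{lemma}\label{lem:count}
We have $w_J\ge2K$, $w_0=4L$, $(2K)^J\le(4L)^L$ and $\prod_{j=0}^{J-1}N_j\le(4L)^{8L}$.
\end{lemma}

At width $4L$ we can afford a cost that is exponential in the width. We then reach the exact threshold by the majority halving argument behind partial identification \citep{wy12}, in the following form.

\begin{lemma}\label{lem:maj}
Let $\Sigma\subseteq\{0,1\}^w$ be nonempty, and let $g:\{0,1\}^w\to\mathbb Z$ satisfy $|g|\le G$. Then $g$ agrees on $\Sigma$ with a sum $\sum_Bc_B\one_B$ over subcubes of width at most $\lfloor\log_2|\Sigma|\rfloor$, where the $c_B$ are integers and $\sum_B|c_B|\le3^wG$.
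\end{lemma}

\subsection{Known Population}

If $\kappa$ is the counting measure of a set $\Sigma$, light subcubes are disjoint from $\Sigma$. The lemmas then give an exact formula.

\begin{theorem}\label{thm:interp}
Let $\Sigma\subseteq\{0,1\}^M$ have $K$ elements, and let $y\in\Sigma$. There is a multilinear polynomial of degree at most $\lfloor\log_2K\rfloor$ that equals $1$ at $y$ and $0$ on $\Sigma\setminus\{y\}$. Its coefficients are integers whose absolute values sum to at most $K(4L)^{11L}=K^{O(\log\log K)}$.
\end{theorem}

The degree is optimal, as $\Sigma=\{0,1\}^M$ shows. The theorem has two consequences outside ranking.

\begin{corollary}\label{cor:ie}
(i) Let the union of sets $A_1,\dots,A_M$ consist of $v\ge3$ nonempty Venn regions. There are integers $c_S$ with $\sum_S|c_S|\le v^{O(\log\log v)}$ such that
\[
\one_{A_1\cup\dots\cup A_M}=\sum_{1\le|S|\le\log_2(v+1)}c_S\,\one_{\bigcap_{i\in S}A_i}.
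\]
(ii) The M\"obius function of a lattice with $K\ge3$ elements satisfies $\sum_a|\mu(\hat0,a)|\le K^{O(\log\log K)}$.
\end{corollary}

\citet{gmpst15} obtained formulas with $v^{O(\log^2M)}$ terms and coefficients $\pm1$, and showed that total weight $\Omega(v^{2-\varepsilon})$ can be necessary. Since $v<2^M$, part (i) improves their bound on the weight throughout the range of parameters. We do not require the coefficients to be $\pm1$.

\subsection{Hidden Population}

In the setting of Theorem~\ref{thm:est}, let $n_B(\theta)$ count the entries of the tuple of $\theta$ that lie in $B$. Take $\kappa(B)=\E_{\theta\sim p}\,n_B(\theta)$, a measure of mass $K$. A light subcube can now contain the true relevance vector, so the error in Lemma~\ref{lem:narrow} cannot be ignored. But a visit to a light subcube is evidence for the few hypotheses that allow it. Put
\[
\lambda_B(\theta)=2\bigl(n_B(\theta)-\kappa(B)\bigr).
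\]
This function is centered, and $\|\lambda_B\|\le2K$. If $x\in\Sigma_\theta\cap B$, then $n_B(\theta)\ge1$. Hence, for light $B$,
\begin{equation}\label{eq:light}
\one_B(x)\le\lambda_B(\theta)\,\one_B(x)\qquad\text{for all }\theta\text{ and all }x\in\Sigma_\theta .
\end{equation}
So each error term is bounded by a term of the kind allowed in \eqref{eq:dom}, which can be narrowed again at the next stage. The role of \eqref{eq:light} resembles that of a mistake in the halving algorithm \citep{l88}, although the learner usually cannot observe whether $R_t\in B$. The complete proof of Theorem~\ref{thm:est} is in the supplementary section.

\subsection{Running Time of Algorithm~\ref{alg}}

The construction is explicit. Given routines that evaluate the rankers, the types and the loss, a round takes time polynomial in $W$ and $|\Theta|$.

For $\Theta=\Pi\times\cU^K$, the enumeration of populations can be avoided if $k\ge4L$, which is about four times the threshold. Step~3 in the proof of Theorem~\ref{thm:est} is then unnecessary. Steps 1 and 2 produce at most $W$ terms, and each coefficient is a multiple of some $h_t(\cdot,y)$ or some $\lambda_B$. It therefore has the form $a(\pi)+\sum_ja'(u_j)$. By induction, $p_t$ has the product form $q_t(\pi)\prod_jq_t'(u_j)$, and only $q_t$ and $q'_t$ need be stored. A round then takes time $\mathrm{poly}(W)\,(|\Pi|+|\cU|)$, with the same regret bound.

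\subsection{Regret Bounds}

\begin{theorem}\label{thm:main}
Let $K<2^k$. Set $\gamma=\min\{1,(W^2\ln|\Theta|/T)^{1/3}\}$ and $\eta=\gamma^2/W^2$. For every loss with values in $[0,1]$, every sequence $(X_t,R_t)_{t\le T}$ and every $\theta\in\Theta$, Algorithm~\ref{alg} satisfies
\[
\mathrm{Reg}_T(\theta)\le3\,\bigl(W^2\ln|\Theta|\bigr)^{1/3}\,T^{2/3}+(W+1)E_\theta .
\]
\end{theorem}

With $E_\theta=0$ this is \eqref{eq:intro}. The last term covers rounds whose user is outside the population, and the learner need not know how many there are.

\textbf{Fixed lists:} Let $\Pi$ contain all $m!$ rankings and $\cU$ all relevance vectors. The only assumption left is that the sequence $(R_t)$ takes at most $K<2^k$ distinct values. For fixed $n$, the regret in NDCG, AP, AUC or ERR is at most $K^{O(\log\log K)}\,m(\ln m)^{1/3}\,T^{2/3}$.

\textbf{Linear scoring functions:} Let $X\in\mathbb R^{m\times d}$, and suppose that $w\mapsto\phi(Xw,R)\in[0,1]$ is $\Lambda$-Lipschitz on $\|w\|_2\le U$. Take for $\Pi$ a $1/(\Lambda T)$-net of this ball. Then $\ln|\Pi|\le d\ln(1+2U\Lambda T)$, and competing with the whole ball adds at most $1$ to the regret. After scaling, this covers the original ListNet loss, SmoothDCG, the structured hinge losses and Lipschitz NDCG calibrated surrogates.

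\textbf{Noisy judgments:} Suppose that binary judgments are reported with independent flips of known probability $\rho<1/2$. In the product that defines $\one_{B_r}$, replace each observed literal $\ell$ by $(\ell-\rho)/(1-2\rho)$. This preserves the mean of $\hat g_t$ and multiplies its range by at most $(1-2\rho)^{-k}$. The theorem holds with $W(1-2\rho)^{-k}$ in place of $W$ in the bound and in the choice of $\gamma$ and $\eta$.

For users drawn independently, the same method recovers the whole population. It thus evaluates all rankings under all measures at once.

\begin{corollary}\label{cor:rec}
Let $P$ be an unknown distribution on at most $K<2^k$ unknown strings in $\{0,1\}^M$. By choosing $k$ coordinates to read in each of $T$ independent samples, one can output $\hat P$ with
\[
\E\|\hat P-P\|_1\le8W\sqrt{K\bigl(M+\ln(T+1)\bigr)/T}+5K/T .
\]
\end{corollary}

\textbf{Discussion:} The factor $\log\log K$ in the exponent of $W$ counts the narrowing stages. With more feedback we can stop earlier. If $k\ge K^\varepsilon$ for a fixed $\varepsilon\in(0,1)$ and $K$ is large, then $O(\log(2/\varepsilon))$ stages bring the width below $k$, and each costs $K^{O(1)}$. The dependence on $K$ is then polynomial.

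\section{Impossibility of Sublinear Regret with $2^k$ Types}

Consider a surrogate $\phi$ on $\mathbb R^m$ that is bounded below. It is \emph{NDCG calibrated} if, for each distribution of $R$, the score vectors that fail to maximize expected NDCG have expected surrogate loss bounded away from its infimum. See \citet{rty11} for a characterization and examples.

\begin{theorem}\label{thm:lin}
Let $k\ge1$, $m\ge k+2$ and $K\ge2^k$. Let the loss be $1-\mathrm{NDCG}$ or any NDCG calibrated surrogate. There are two populations of at most $K$ binary relevance vectors on a fixed list, and two constant rankers, with the following property. Every learner has regret $\Omega(T)$ against one of the rankers on some sequence from one of the populations.
\end{theorem}

The populations are the even and odd halves of a $(k+1)$-dimensional cube. The proof follows the method of indistinguishable distributions that \citet{ct16} used for $k=1$. Theorems \ref{thm:main} and \ref{thm:lin} together locate the threshold exactly. Below it, neither the exponent $2/3$ nor a polynomial dependence on $K$ can be avoided.

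\begin{theorem}\label{thm:rate}
In each of the following cases there is a class with $|\Theta|=2$ on which every learner, for large $T$, has the stated regret against some $\theta$ with $E_\theta=0$.
\begin{enumerate}
\item[(i)] For NDCG, $K=2$ and $m\ge k+2$, the regret is $\Omega(T^{2/3})$.
\item[(ii)] For $K\ge3$, $m=k+K-1$ and a suitable loss in $[0,1]$, the regret is at least $\frac14\bigl(\frac{K-1}{12k}\bigr)^{1/3}T^{2/3}$.
\end{enumerate}
\end{theorem}

It remains open whether $K^{O(\log\log K)}$ can be replaced by $K^{O(1)}$ when $k=O(\log K)$. Such an improvement of Theorem~\ref{thm:interp} would make both bounds in Corollary~\ref{cor:ie} polynomial.

\section{Supplementary}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:narrow}}]
After flipping coordinates, we may assume that $C=\{x:x_i=0\text{ for all }i\in I_0\}$, where $|I_0|\le w$. For a subcube $B$ and a set $I$ of coordinates that $B$ does not fix, put
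\[
F_{B,I}(x)=\one_B(x)\prod_{i\in I}(1-x_i).
\]
Write $B^{i,a}=B\cap\{x_i=a\}$. Start from $\one_C=F_{\{0,1\}^M,\,I_0}$, and expand each signed term $\pm F_{B,I}$ by the first of the following rules that applies.
\begin{enumerate}
\item If $B$ is light, stop and put $B$ in $\mathcal L$. The term has absolute value at most $\one_B$.
\item If some $i\in I$ has $\kappa(B^{i,1})\ge\kappa(B)/b$, choose one such $i$ and use
\[
F_{B,I}=F_{B^{i,0},\,I\setminus\{i\}} .
\]
Call this a \emph{zero step}. It multiplies the mass of the current subcube by at most $1-1/b$.
\item Otherwise use the telescoping identity
\[
F_{B,I}=\one_B-\sum_{i\in I}F_{B^{i,1},\,\{i'\in I:\,i'<i\}} .
\]
Put $B$ in $\mathcal E$ with its current sign, and continue with each term of the sum, which is empty if $I=\emptyset$. Call the passage to one of these terms a \emph{one step}. It multiplies the mass by less than $1/b$.
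\end{enumerate}
The set $I$ shrinks at every step, so the process ends. Every expansion is an identity, and only the terms stopped by rule~1 are missing from $\sum_{B\in\mathcal E}\epsilon_B\one_B$. This proves the pointwise inequality.

Steps are taken only from subcubes of mass greater than $1/2$, and mass never increases along a path. If a path has $z\ge1$ zero steps, then $K(1-1/b)^{z-1}>1/2$. Hence $z<1+bL\ln2\le bL$, since $bL\ge4$. If a path has $o\ge1$ one steps, then $b^{o-1}<2K<2^L$. Hence $o\le\lceil L/\log_2b\rceil\le L$. Each step fixes one coordinate, so all widths are at most $bL+L\le2bL$.

Zero steps do not branch, and each maximal run of them, possibly empty, ends with exactly one entry in one of the lists. An entry is therefore determined by the sequence of coordinates used in its one steps. There are at most $(w+1)^{\lceil L/\log_2b\rceil}$ such sequences.
\end{proof}

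\begin{proof}[\textbf{Proof of Lemma~\ref{lem:count}}]
Since $2^J\ge L$, we have $w_J\ge2^L>2K$. Since $b_0=2$, we have $w_0=4L$. Also $J\le\log_2(4L)$, so $(2K)^J\le2^{LJ}\le(4L)^L$.

For $j<J$ we have $2^j<L$, and so $\lceil L/2^j\rceil\le2^{1-j}L$. Moreover $w_{j+1}+1\le4Lb_j^2$. Thus
\[
\log_2N_j\le2^{1-j}L\bigl(2^{j+1}+\log_2(4L)\bigr)=4L+2^{1-j}L\log_2(4L).
\]
The sum over $0\le j<J$ is at most $4LJ+4L\log_2(4L)\le8L\log_2(4L)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:maj}}]
We use induction on $w$. The case $w=0$ is immediate. Let $y$ be a coordinatewise majority of $\Sigma$. Changing $y$ into $x$ one coordinate at a time gives
\[
g(x)=g(y)+\sum_{i=1}^w\one(x_i\ne y_i)\,g_i(x_1,\dots,x_{i-1}),
\]
where $g_i(z)=g(z,1-y_i,y_{i+1},\dots,y_w)-g(z,y_i,y_{i+1},\dots,y_w)$. Each $g_i$ is integer valued, with $|g_i|\le2G$.

On $\Sigma$, the $i$th term depends only on the values of $g_i$ at prefixes of strings with $x_i\ne y_i$. If there are no such strings, drop the term. Otherwise there are at most $|\Sigma|/2$ of these prefixes. By induction, $g_i$ has a representation on them with width at most $\lfloor\log_2|\Sigma|\rfloor-1$ and weight at most $2G\cdot3^{i-1}$. Multiplying by $\one(x_i\ne y_i)$ adds one to the width. The total weight is at most $G+2G\sum_{i=1}^w3^{i-1}=3^wG$.
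\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:interp}}]
For each other member of $\Sigma$, choose a coordinate where it differs from $y$. Fixing these coordinates to their values in $y$ gives a subcube $C$ of width at most $K-1\le w_J$, with $C\cap\Sigma=\{y\}$.

Let $\kappa$ be the counting measure of $\Sigma$, and apply stages $J-1,\dots,0$ to every current term. Light subcubes miss $\Sigma$ and can be dropped. By Lemma~\ref{lem:count}, $\one_C$ agrees on $\Sigma$ with a signed sum of at most $(4L)^{8L}$ indicators of width at most $4L$.

Apply Lemma~\ref{lem:maj} to each indicator, using the projection of $\Sigma$ to the coordinates that it fixes. The width falls to at most $\lfloor\log_2K\rfloor$, and the weight grows by a factor of at most $3^{4L}\le(4L)^{3L}$. Finally, each remaining indicator expands into at most $K$ monomials with coefficients $\pm1$.
\end{proof}

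\begin{proof}[\textbf{Proof of Corollary~\ref{cor:ie}}]
(i) Let $\Sigma$ consist of the zero string and the membership patterns of the $v$ regions. Let $Q$ be the polynomial of Theorem~\ref{thm:interp} for $y=0$. Then $1-Q$ has no constant term, and it equals $1$ on the pattern of every region. Substitute $x_i=\one_{A_i}$.

(ii) Encode a lattice element $z$ by the bits $\one(a\le z)$, with $a$ ranging over the lattice. A product of these bits equals $\one(a'\le z)$, where $a'$ is the join of the indices; the empty join is $\hat0$. Theorem~\ref{thm:interp} therefore gives $\one(z=\hat0)=\sum_{a\le z}c_a$ for all $z$, with $\sum_a|c_a|\le K(4L)^{11L}$. These equations are the recursion that defines $\mu(\hat0,\cdot)$, so $c_a=\mu(\hat0,a)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:est}}]
Use the measure $\kappa$ and the functions $\lambda_B$ of \eqref{eq:light}. Call $\sum_rc_r(\theta)\one_{B_r}(x)$ a \emph{majorant} if its coefficients are centered and it satisfies \eqref{eq:dom}. Its weight is $\sum_r\|c_r\|$, and its width is the largest width of a $B_r$. We construct a wide majorant and then narrow it.

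\emph{Step 1: width $2K$.} Start with the whole cube. As long as some current cell can be split along a coordinate into two parts that are both not light, split it. The final cells partition the cube, and each has mass greater than $1/2$. So there are at most $2K-1$ cells, and each has width at most $2K-2$.

Fix a final cell $C$. For each coordinate that $C$ leaves free, at least one half of $C$ is light. Hence there is $y\in C$ such that $C_i=C\cap\{x_i\ne y_i\}$ is light for every free coordinate $i$. Every point of $C$ other than $y$ lies in some $C_i$. Using $|h|\le1$ and then \eqref{eq:light}, we get, for $x\in\Sigma_\theta$,
\begin{align*}
h(\theta,x)\one_C(x)&\le h(\theta,y)\one_C(x)+2\sum_i\one_{C_i}(x)\\
&\le h(\theta,y)\one_C(x)+2\sum_i\lambda_{C_i}(\theta)\one_{C_i}(x).
\end{align*}
All coefficients in the last line are centered. Summing over cells gives a majorant of width at most $2K$ and weight at most $2K(1+4KM)\le3\cdot4^LM$.

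\emph{Step 2: width $4L$.} Run stages $j=J-1,\dots,0$. At stage $j$, apply Lemma~\ref{lem:narrow} to the subcube of each term $c(\theta)\one_C(x)$ in the current majorant. Together with \eqref{eq:light}, it gives, for $x\in\Sigma_\theta$,
\[
c(\theta)\one_C(x)\le\sum_{B\in\mathcal E}\epsilon_B\,c(\theta)\one_B(x)+\sum_{B\in\mathcal L}\|c\|\,\lambda_B(\theta)\one_B(x).
\]
The new coefficients are centered, so this substitution produces another majorant. Its width is at most $w_j$, and its weight is larger by a factor of at most $2KN_j$. By Lemma~\ref{lem:count}, the stages together reach width $4L$ and multiply the weight by at most $(4L)^{9L}$.

\emph{Step 3: width $\lfloor\log_2K\rfloor+1$.} Fix a term $c(\theta)\one_C(x)$, and let $I$ be the set of at most $4L$ coordinates that $C$ fixes. For each unordered pair $\{\theta,\theta'\}$, including $\theta=\theta'$, apply Lemma~\ref{lem:maj} to $\one_C$ and the projection of $\Sigma_\theta\cup\Sigma_{\theta'}$ to $I$. This union has at most $2K$ elements. We obtain
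\[
\one_C(x)=\sum_Ba_B(\theta,\theta')\one_B(x)\qquad\text{for }x\in\Sigma_\theta\cup\Sigma_{\theta'} .
\]
Here $B$ ranges over the subcubes that fix at most $\lfloor\log_2(2K)\rfloor=\lfloor\log_2K\rfloor+1$ coordinates, all in $I$. There are at most $3^{4L}$ of them. The coefficients are symmetric in $\theta,\theta'$, and $|a_B|\le3^{4L}$. Define
\[
c_B(\theta)=\sum_{\theta'}p(\theta')\bigl(c(\theta)-c(\theta')\bigr)a_B(\theta,\theta').
\]
The product $(c(\theta)-c(\theta'))a_B(\theta,\theta')$ is antisymmetric, so $c_B$ is centered. Since $c$ is centered, for $x\in\Sigma_\theta$ we have
\[
\sum_Bc_B(\theta)\one_B(x)=\one_C(x)\sum_{\theta'}p(\theta')\bigl(c(\theta)-c(\theta')\bigr)=c(\theta)\one_C(x).
\]
Replacing every term in this way gives a majorant of the required width, and multiplies the weight by at most $2\cdot9^{4L}$.

The final weight is at most $6\,(4\cdot9^4)^L(4L)^{9L}M$. Since $6\,(4\cdot9^4)^L\le8^{6L}\le(4L)^{6L}$, it is at most $W$.
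\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $K<2^k$, every subcube used by the algorithm has width at most $k$. So $\hat g_t$ is determined by the feedback. Let $\E_t$ denote expectation over the learner's choices in round $t$, given the past. By construction,
\[
\E_t\hat g_t(\theta)=\sum_rc_r(\theta)\one_{B_r}(R_t),\qquad|\hat g_t(\theta)|\le\frac W\gamma,\qquad\E_t\hat g_t(\theta)^2\le\frac{W^2}\gamma ,
\]
and $\sum_\theta p_t(\theta)\hat g_t(\theta)=0$ for every outcome. If $R_t\in\Sigma_\theta(X_t)$, then \eqref{eq:dom} gives $h_t(\theta,R_t)\le\E_t\hat g_t(\theta)$. In any other round, $h_t(\theta,R_t)\le\E_t\hat g_t(\theta)+W+1$.

Suppose that $\eta W\le\gamma$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the normalizing constant of the update is at most $1+\eta^2\sum_{\theta'}p_t(\theta')\hat g_t(\theta')^2$. Now $p_1(\theta)=1/|\Theta|$ and $p_{T+1}(\theta)\le1$, so
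\[
\sum_t\hat g_t(\theta)\le\frac{\ln|\Theta|}\eta+\eta\sum_t\sum_{\theta'}p_t(\theta')\hat g_t(\theta')^2 .
\]
Taking expectations gives
\begin{equation}\label{eq:ew}
\E\sum_th_t(\theta,R_t)\le\frac{\ln|\Theta|}\eta+\frac{\eta TW^2}\gamma+(W+1)E_\theta .
\end{equation}
The learner explores with probability at most $\gamma$ in each round. Thus $\mathrm{Reg}_T(\theta)$ exceeds the left side of \eqref{eq:ew} by at most $\gamma T$.

If $W^2\ln|\Theta|\ge T$, the claimed bound exceeds $T$ and is trivial. Otherwise the stated parameters satisfy $\eta W\le\gamma$, and each of the first two terms on the right of \eqref{eq:ew} equals $\gamma T$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rec}}]
Let $\theta$ specify a $K$-tuple of strings, together with nonnegative weights that are multiples of $1/T$ and sum to one. Let $P_\theta$ be the resulting distribution. Then $\ln|\Theta|\le K(M+\ln(T+1))$. Some $\theta^*$ has $\mathrm{supp}\,P\subseteq\Sigma_{\theta^*}$ and $\|P_{\theta^*}-P\|_1\le K/T$. We may assume that $T\ge\ln|\Theta|$, since the claim is otherwise trivial.

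Put $\xi_{\theta\theta'}=\mathrm{sign}(P_\theta-P_{\theta'})$ and
\[
h_t(\theta,x)=\frac12\sum_{\theta'}p_t(\theta')\Bigl(\xi_{\theta\theta'}(x)-\tfrac12\bigl\langle\xi_{\theta\theta'},P_\theta+P_{\theta'}\bigr\rangle\Bigr).
\]
This function lies in $[-1,1]$, and it is centered by antisymmetry. Its mean over $x\sim P_\theta$ is $\frac14\sum_{\theta'}p_t(\theta')\|P_\theta-P_{\theta'}\|_1$.

Run the sampling and update rules of Algorithm~\ref{alg} with this $h_t$, with $\gamma=1$ and with $\eta=W^{-1}\sqrt{\ln|\Theta|/T}$. The derivation of \eqref{eq:ew} applies unchanged, and gives $\E\sum_th_t(\theta^*,R_t)\le2W\sqrt{T\ln|\Theta|}$. Output $\hat P=P_\theta$, where $t$ is uniform and $\theta\sim p_t$. Since $R_t\sim P$ is independent of $p_t$,
\[
\tfrac14\,\E\|\hat P-P_{\theta^*}\|_1\le2W\sqrt{\ln|\Theta|/T}+K/T .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lin}}]
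\emph{Two indistinguishable populations.} For $z=(z_0,\dots,z_k)\in\{0,1\}^{k+1}$, let
\[
R(z)=(1-z_0,\;z_0,\;z_1,\dots,z_k,\;0,\dots,0).
\]
Let $P_+$ and $P_-$ be the laws of $R(z)$ when $z$ is uniform among the strings of even and of odd parity, respectively. Each has $2^k$ support points. Any $k$ documents depend on at most $k$ bits of $z$, and these are uniform under both laws. If the $R_t$ are drawn independently from $P_+$ or from $P_-$, the learner's actions therefore have the same distribution in both cases.

\emph{The optimal rankings differ.} Put $f(r)=1/\sum_{i\le r}D(i)$ and $\nabla f(r)=f(r)-f(r+1)$. Under $P_\pm$, the expected NDCG of $s$ is $\sum_iD(i)\,v^\pm_{\sigma_s(i)}$, where $v^\pm=\E_\pm[R/Z(R)]$. Under $P_\pm$ we have $R_1-R_2=\pm(-1)^{z_1+\dots+z_k}$, and $R$ has $1+z_1+\dots+z_k$ ones. Hence
\[
v_1^\pm-v_2^\pm=\pm2^{-k}\sum_{j=0}^k(-1)^j\binom kjf(1+j)=\pm2^{-k}\,\nabla^kf(1).
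\]

We claim that $\nabla^kf>0$. Call a sequence $g$ $j$-monotone if $\nabla^ig>0$ for $0\le i\le j$. Shifts and sums preserve this property. So do products, by induction from the rule $\nabla(gg')(r)=\nabla g(r)\,g'(r)+g(r+1)\nabla g'(r)$. The sequence $D(r)=\ln2\int_0^\infty(1+r)^{-\tau}d\tau$ is $j$-monotone for all $j$, because the derivatives of $(1+r)^{-\tau}$ in $r$ alternate strictly in sign. Now $f$ is positive, and
\[
\nabla f(r)=D(r+1)\,f(r)\,f(r+1).
\]
So if $f$ is $j$-monotone, then $\nabla f$ is too, and $f$ is $(j+1)$-monotone. This proves the claim.

Since $D$ is strictly decreasing, every optimal ranking under $P_+$ puts document 1 before document 2. Every optimal ranking under $P_-$ does the reverse.

\emph{Linear regret.} Let $\Delta_\pm(s)$ be the expected loss of $s$ under $P_\pm$, minus its infimum over $s$. No $s$ is NDCG optimal under both laws. So there is $\delta>0$ with $\Delta_+(s)+\Delta_-(s)\ge\delta$ for all $s$. For NDCG this holds because there are finitely many rankings, and for a surrogate it holds by calibration. Choose constant rankers $s_\pm$ with $\Delta_\pm(s_\pm)\le\delta/4$. The action $s_t$ is independent of $R_t$ and has the same law in both cases. Therefore the expected regret against $s_+$ under $P_+$ and that against $s_-$ under $P_-$ sum to at least $\delta T/2$. One of them is at least $\delta T/4$, and some fixed sequence attains at least this value.
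\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
We use the standard two-point argument. Let $P_\pm$ be two laws on the same $K$ vectors, depending on a parameter $\varepsilon\le1/4$. Let $\Theta$ pair this population with an optimal ranking for each law, and define $\Delta_\pm$ as in the previous proof. Write $\mathrm{KL}(s)$ for the relative entropy of the feedback to $s$ under $P_+$ with respect to that under $P_-$. Suppose that, for all $s$,
\begin{equation}\label{eq:two}
\Delta_+(s)+\Delta_-(s)\ge\alpha\varepsilon,\qquad\mathrm{KL}(s)\le\beta\varepsilon^2\Delta_+(s).
\end{equation}
Let $\mathrm{Reg}_\pm$ be the expected regrets under independent draws. By the chain rule and Pinsker's inequality, the two laws of the history are within total variation distance $\sqrt{\beta\varepsilon^2\,\mathrm{Reg}_+/2}$. So either $\mathrm{Reg}_+\ge1/(2\beta\varepsilon^2)$, or this distance is at most $1/2$ and $\mathrm{Reg}_++\mathrm{Reg}_-\ge\alpha\varepsilon T/2$. For large $T$, take $\varepsilon=(\alpha\beta T)^{-1/3}$. In both cases,
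\[
\max(\mathrm{Reg}_+,\mathrm{Reg}_-)\ge\tfrac14(\alpha^2/\beta)^{1/3}\,T^{2/3}.
\]
It remains to verify \eqref{eq:two}. Call a ranking \emph{quiet} if its top $k$ documents are $1,\dots,k$ in some order.

(i) Documents $1,\dots,k$ are always relevant. Exactly one more is relevant: document $k+1$ with probability $1/2\pm\varepsilon$, and document $k+2$ otherwise. Let $d_0=f(k+1)\min_{i<m}(D(i)-D(i+1))>0$. Every ranking misorders documents $k+1$ and $k+2$ under one of the laws, so we can take $\alpha=2d_0$. Quiet rankings have $\mathrm{KL}(s)=0$. Any other ranking puts a document of mean relevance at most $3/4$ above one of relevance $1$, so $\Delta_+(s)\ge d_0/4$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(s)\le4\varepsilon^2/(1/4-\varepsilon^2)\le22\varepsilon^2$. So we can take $\beta=88/d_0$.

(ii) Put $N=K-1$. Under $P_\pm$, let $R=0$ with probability $1/2\pm\varepsilon$, and otherwise let $R$ be uniform on $e_{k+1},\dots,e_{k+N}$. A ranking that is not quiet has loss $1$. A quiet ranking has loss $\one(R\ne0)$ if document $k+1$ precedes document $k+2$, and loss $\one(R=0)$ otherwise. We can take $\alpha=2$, and quiet rankings have $\mathrm{KL}(s)=0$. Any other ranking has $\Delta_+(s)\ge1/2$ and reveals $j\le\min(k,N)$ of the last $N$ documents. The $\chi^2$ bound gives
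\[
\mathrm{KL}(s)\le j\,\frac{(2\varepsilon/N)^2}{1/(2N)}+\frac{(2\varepsilon j/N)^2}{1/4}\le\frac{24k\varepsilon^2}N .
\]
So we can take $\beta=48k/N$, which gives $\alpha^2/\beta=N/(12k)$.
\end{proof}

\end{document}
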